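\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\Ni}{N_\circ}
\newcommand{\Nb}{N_\partial}
\newcommand{\li}{\lambda_\circ}
\newcommand{\est}{\widehat{\vartheta}}
\newcommand{\ora}{\widehat{\vartheta}_{oracle}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poiss}{Poiss}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Estimating the volume of a convex body:\\ a short proof of the oracle inequality}
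\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Baldin and Rei{\ss} estimate the volume of a convex body from a Poisson sample of unknown intensity. They prove that their estimator is nearly unbiased, minimax optimal, and nearly as accurate as the best unbiased estimator that knows the intensity. We give a short, self-contained proof. Deleting an interior point from the sample turns the bias and the risk into exact expressions in the point counts, from which the oracle inequality can be read off. The argument also gives an explicit leading constant and a smaller remainder, and it shows that the inequality is asymptotically exact for every convex body.
\end{abstract}

\section{Introduction}

The volume is among the first quantities one would like to know about the support of a density. For a convex support, the volume of the convex hull of the sample is too small to attain the minimax rate in dimension two and higher, see \citet{KT}. \citet{Gay} reached that rate by sample splitting. \citet{BR} then showed that in a Poisson model it suffices to multiply the volume of the hull by a ratio of point counts, and that the resulting estimator is efficient in a non-asymptotic sense. For other classes of sets and for fixed sample sizes, see \citet{Bal} and \citet{CDH}.

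Our purpose is to give a simpler proof of the main result of \citet{BR}. The data form a Poisson point process (PPP) of intensity $\lambda>0$ on a convex body $C\subseteq\R^d$, that is,
\[
X_1,\dots,X_N\overset{i.i.d.}{\sim}U(C),\qquad N\sim\Poiss(n),\qquad n=\lambda|C|,
\]
with $N$ independent of $(X_i)$. Of these points, $\Ni$ lie in the interior and $\Nb$ on the boundary of their convex hull $\Ch$. The estimators of $|C|$ for known and for unknown intensity are
\[
\ora=|\Ch|+\frac{\Nb}{\lambda},\qquad \est=\frac{N+1}{\Ni+1}\,|\Ch|.
\]
The result has two parts. First, $\ora$ has uniformly minimal variance among unbiased estimators (UMVU) and converges at the optimal rate. Second, $\est$ is nearly unbiased and satisfies an oracle inequality with respect to $\ora$. These are Thm.~3.2 and Thms.~4.3 and~4.5 in \citet{BR}, and Theorems~\ref{ThmOracle} and~\ref{ThmMain} below.

Sections~\ref{SecPPP} and~\ref{SecOracle} deal with the first part. Its original proof passes through stopping sets and set-indexed martingales. \citet{LM25,LM26} replaced the martingale arguments by the multivariate Mecke equation, which \citet{BeR} had applied to the moments of $\Ni$ and $\Nb$. They obtain a general spatial Markov property, and from it the mean and variance of $\ora$. We follow their idea, but need only the deletion of a single point. The UMVU property then comes from the fact that a distribution function determines a measure.

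The main simplification concerns the second part, treated in Section~\ref{SecUnknown}. The only earlier proof known to us is the original one, to which \citet{Bal} also refers. It introduces an auxiliary pseudo-estimator and expands the conditional variance of $(\Ni+1)^{-1}$. The errors are controlled by higher moment bounds for $\Nb$ and by a Poissonised form of the entropy-based deviation inequality of \citet{Bru}. We need none of these steps. Applied to $\est$ itself, the deletion identity removes the volume $|\Ch|$ from the first two moments, and the oracle variance appears as one term of an exact formula (Proposition~\ref{PropExact}). It only remains to see that $\Ni$ is rarely small, which follows from Markov's inequality on independent subsamples.

Like the original proof, ours uses the classical bound on the expected missing volume. To keep the paper self-contained, the Appendix derives it from the Riesz rearrangement inequality.

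\section{Digression on the Mecke equation}
\label{SecPPP}

Let $d\ge1$. A convex body is a compact convex set of positive volume, and the parameter class $\bC$ consists of all convex bodies inside a fixed convex body $\mathbf E\subseteq\R^d$. Compact convex sets carry the Borel $\sigma$-algebra of the Hausdorff metric $d_H$, with the empty set as an isolated point. We write
\[
\N=\sum_{i=1}^N\delta_{X_i},\qquad \li=\lambda|\Ch|,\qquad V=|C\setminus\Ch|,
\]
and use $\P_C,\E_C$ when the body has to be specified. The symbol $\lesssim$ hides a constant depending only on $d$. Almost surely, any $d+1$ or fewer of the points are affinely independent. Hence $\Nb$ is almost surely the number of vertices of $\Ch$, a measurable function of $\Ch$.

For measurable $f\ge0$, the Mecke equation reads
\begin{equation}\label{Mecke}
\E\sum_{i_1,\dots,i_k\text{ distinct}}f\Big(X_{i_1},\dots,X_{i_k},\,\N-\sum_{j=1}^k\delta_{X_{i_j}}\Big)
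=\lambda^k\int_{C^k}\E[f(x,\N)]\,dx.
\end{equation}
It follows by conditioning on $N$, since $\frac{(m+k)!}{m!}\P(N=m+k)=n^k\,\P(N=m)$. We use it once with $k=1$ and once with $k=2$. The first application is a conditional form of the characterisation of the Poisson law in \citet{Chen}.

\begin{lemma}\label{LemDelete}
For every measurable $g\ge0$, with $g(\cdot,-1)=0$,
\begin{equation}\label{Delete}
\E\big[\li\,g(\Ch,\Ni)\big]=\E\big[\Ni\,g(\Ch,\Ni-1)\big].
\end{equation}
In particular, given $\Ch$, the number $\Ni$ is $\Poiss(\li)$-distributed.
\end{lemma}

\begin{proof}
A sample point is interior to $\Ch$ if and only if it is interior to the hull of the other points. Deleting such a point leaves $\Ch$ unchanged and lowers $\Ni$ by one. So \eqref{Delete} is \eqref{Mecke} for $f(x,\N)=\one(x\in\operatorname{int}\Ch)\,g(\Ch,\Ni)$. The choice $g(\Ch,\Ni)=\varphi(\Ch)\one(\Ni=j)$, with $\varphi\ge0$ arbitrary, shows that $p_j=\P(\Ni=j\mid\Ch)$ satisfies $\li p_j=(j+1)p_{j+1}$ almost surely. This recursion determines the Poisson law.
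\end{proof}

The second application gives relations in the spirit of \citet{Efr}, contained in (15) and (16) of \citet{BeR}.

\begin{lemma}\label{LemEfron}
We have $\E[\Nb]=\lambda\E[V]$ and $\E[\Nb(\Nb-1)]\le\lambda^2\E[V^2]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{LemDelete}, $\E[\Nb]=n-\E[\li]=\lambda\E[V]$. Two distinct vertices both lie outside the hull of the remaining $N-2$ points, so \eqref{Mecke} gives
\[
\E[\Nb(\Nb-1)]\le\lambda^2\int_{C^2}\P(x\notin\Ch,\,y\notin\Ch)\,d(x,y)=\lambda^2\E[V^2].\qedhere
\]
\end{proof}

\section{Oracle case: optimal estimation for known $\lambda$}
\label{SecOracle}

The rate of convergence comes from the following bound, see \citet{Gro} and \citet{BL}. A proof is given in the Appendix.

\begin{lemma}\label{LemVolume}
There is a constant $A$, depending only on $d$, such that $\E[V]\le A|C|\,n^{-2/(d+1)}$ for all convex bodies $C$ and all $\lambda>0$.
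\end{lemma}

\begin{theorem}\label{ThmOracle}
If $\lambda$ is known, then $\ora$ is unbiased and UMVU over $\bC$. For all $C\in\bC$ and $\lambda>0$,
\begin{equation}\label{VarOracle}
\Var(\ora)=\frac{\E[V]}{\lambda}=\frac{\E[\Nb]}{\lambda^2}\le A\,|C|^{(d-1)/(d+1)}\lambda^{-(d+3)/(d+1)}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{LemDelete} gives $\E[N\mid\Ch]=\lambda\ora$ and $\Var(N\mid\Ch)=\li$. Hence $\ora$ is unbiased and
\[
\lambda^2\Var(\ora)=\Var(N)-\E[\li]=\lambda\E[V].
\]
Lemmas~\ref{LemEfron} and~\ref{LemVolume} give the rest of \eqref{VarOracle}. If $T$ is any unbiased estimator, Proposition~\ref{PropComplete} below, applied to $T-\ora$, shows that $\E[T\mid\Ch]=\ora$. Therefore $\Var(T)\ge\Var(\ora)$.
\end{proof}

The next statement contains the completeness of the convex hull.

\begin{proposition}\label{PropComplete}
Fix $\lambda>0$. If a statistic $U$ satisfies $\E_B[U]=0$ for all $B\in\bC$, then $\E_C[U\mid\Ch]=0$ almost surely for all $C\in\bC$.
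\end{proposition}

\begin{proof}
Given that no point falls into $C\setminus B$, the sample is a PPP on $B$. Thus, for every convex body $B\subseteq C$,
\[
\E_C[U\one(\Ch\subseteq B)]=\ex^{-\lambda|C\setminus B|}\,\E_B[U]=0.
\]
Letting $B$ decrease to a point gives $\E_C[U\one(N=0)]=0$. So the left-hand side also vanishes when $|B|=0$.

Let $h(v)=\max_i\langle v,X_i\rangle$ be the support function of $\Ch$, with $\max\emptyset=-\infty$. Each event $\{h(v_1)\le t_1,\dots,h(v_k)\le t_k\}$ has the form $\{\Ch\subseteq B\}$ with $B\subseteq C$ closed and convex. These events are $\cap$-stable and include the sure event. They generate $\sigma(\Ch)$, because the separable metric $d_H$ is the supremum distance between support functions over a countable dense set of unit vectors. The finite measures $U^+d\P_C$ and $U^-d\P_C$ agree on these events, and hence on $\sigma(\Ch)$.
\end{proof}

The matching lower bound is Thm.~3.4 in \citet{BR}, where it is deduced from \citet{Gay}. It is not needed for the oracle inequality, but the usual hypercube construction takes only a few lines in the PPP model.

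\begin{theorem}\label{ThmLower}
With the infimum taken over all estimators $T$, which may depend on $\lambda$,
\[
\liminf_{\lambda\to\infty}\lambda^{(d+3)/(d+1)}\inf_T\sup_{C\in\bC}\E_C[(T-|C|)^2]>0.
\]
\end{theorem}

\begin{proof}
Fix a ball in $\mathbf E$. A cap of small angular radius $\rho$ has volume of order $\rho^{d+1}$. For some $c>0$ and all large $\lambda$, open half-spaces therefore cut off $m\ge c\lambda^{(d-1)/(d+1)}$ disjoint caps of volume $1/\lambda$ each; for $d=1$ take $m=1$. Removing each cap independently with probability $1/2$ defines a prior on $\bC$. The likelihood factorises over the caps, so they remain independent under the posterior. A given cap contains no observation with probability at least $1/2$, and it is then present with posterior probability $p=1/(1+\ex)$. The Bayes risk, which is the expected posterior variance of $|C|$, is thus at least $mp(1-p)/(2\lambda^2)$.
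\end{proof}

\section{Unknown intensity $\lambda$: exact moments and the oracle inequality}
\label{SecUnknown}

Since $\Nb$ is a function of $\Ch$, identity \eqref{Delete} is a rule of computation: under the expectation, a factor $\li$ may be replaced by $\Ni$, provided that $\Ni$ and $N$ are lowered by one in the other factors. This suits $\lambda\est=\li(N+1)/(\Ni+1)$ very well.

\begin{proposition}\label{PropExact}
For all $C\in\bC$ and $\lambda>0$,
\begin{align}
\lambda\,\E[\est]&=\E\big[N\,\one(\Ni\ge1)\big],\label{First}\\
\lambda^2\,\E[\est^2]&=\E\Big[\Big(N(N-1)+\Nb+\frac{\Nb^2}{\Ni-1}\Big)\one(\Ni\ge2)\Big].\label{Second}
\end{align}
\end{proposition}

\begin{proof}
One application of \eqref{Delete} gives \eqref{First}. Two applications give
\[
\E\Big[\li^2\frac{(N+1)^2}{(\Ni+1)^2}\Big]
=\E\Big[\li\frac{N^2}{\Ni}\one(\Ni\ge1)\Big]
=\E\Big[\Ni\frac{(N-1)^2}{\Ni-1}\one(\Ni\ge2)\Big].
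\]
With $m=\Ni-1$ we have $N-1=m+\Nb$, and so
\[
\frac{m+1}{m}(N-1)^2=(N-1)^2+m+2\Nb+\frac{\Nb^2}{m}=N(N-1)+\Nb+\frac{\Nb^2}{m}.\qedhere
\]
\end{proof}

In \eqref{Second}, the term $N(N-1)$ has mean $\lambda^2|C|^2$ and the term $\Nb$ has mean $\lambda^2\Var(\ora)$. The third term is the cost of not knowing $\lambda$. To bound its denominator we split the process into independent parts. This device is standard for the event that a given point is missed, see e.g.\ Lemma~3.4 in \citet{Paf}; we apply it to the missing volume as a whole.

\begin{lemma}\label{LemTail}
There is $\gamma>0$, depending only on $d$, such that for all $\eps>0$
\[
\P(V>\eps|C|)\le2\exp\big(-\gamma\,\eps^{(d+1)/2}\,n\big).
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound $2^{-k}$ for $k=\lfloor n(\eps/(2A))^{(d+1)/2}\rfloor$, and we may assume $k\ge1$. Write $\N$ as a superposition of $k$ independent PPPs of intensity $\lambda/k$. By Markov's inequality and Lemma~\ref{LemVolume}, each of their hulls misses a volume larger than $\eps|C|$ with probability at most $A(n/k)^{-2/(d+1)}/\eps\le1/2$. If $V>\eps|C|$, all $k$ hulls do so.
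\end{proof}

We can now prove the main result. As in \citet{BR}, put
\[
\alpha(\lambda,C)=\frac1{|C|}\Big(\frac1\lambda+\frac{\Var(V)}{\E[V]}+\E[V]\Big)=\frac1n+\frac{\E[V^2]}{|C|\,\E[V]}.
\]

\begin{theorem}\label{ThmMain}
There are $c_1,c_2>0$, depending only on $d$, such that for all $C\in\bC$ with $n=\lambda|C|\ge1$,
\begin{gather}
0\le|C|-\E[\est]\le c_1|C|\ex^{-c_2n},\label{Bias}\\
\E[(\est-|C|)^2]^{1/2}\le\big(1+2\alpha(\lambda,C)\big)\Var(\ora)^{1/2}+c_1|C|\ex^{-c_2n}.\label{Risk}
\end{gather}
Moreover, $\alpha(\lambda,C)\le1+1/n$ for every $\lambda>0$.
\end{theorem}

\begin{remark}\label{RemCompare}
The bounds of \citet{BR} have $n^{(d-1)/(d+1)}$ in place of $n$ in the exponent. The remainder in their Thm.~4.5 is $r=c_1n^{2(d-1)/(d+1)}\exp(-c_2n^{(d-1)/(d+1)})$, and ours is at most $|\mathbf E|\,r$. Alternatively, the remainder in \eqref{Risk} can be omitted altogether if the factor $2$ is replaced by a constant depending only on $d$. Indeed, $\alpha(\lambda,C)\ge1/n$ and $\E[\Nb]\ge\P(N\ge1)\ge1/2$, so that $\alpha(\lambda,C)\Var(\ora)^{1/2}\ge|C|/(2n^2)$.
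\end{remark}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Let $\mathcal B=\{\Ni-1<n/4\}$ and $\delta=\E[N^2\one_{\mathcal B}]$. By \eqref{First}, the quantity $b=|C|-\E[\est]$ satisfies
\[
0\le\lambda b=\E[N\one(\Ni=0)]\le\delta.
\]
Lemma~\ref{LemEfron} gives $\E[\Nb^2]\le\lambda\E[V]+\lambda^2\E[V^2]=n\,\alpha(\lambda,C)\,\E[\Nb]$. Using \eqref{Second} and $\E[N(N-1)]=n^2$, we obtain
\begin{align*}
\lambda^2\E[(\est-|C|)^2]&=\lambda^2\E[\est^2]-n^2+2n\lambda b\\
&\le\E[\Nb]+\frac4n\E[\Nb^2]+(1+2n)\delta\\
&\le\big(1+4\alpha(\lambda,C)\big)\lambda^2\Var(\ora)+(1+2n)\delta.
\end{align*}
Since $\sqrt{1+4\alpha}\le1+2\alpha$ and $1/\lambda=|C|/n$, both \eqref{Bias} and \eqref{Risk} follow once $\delta$ is exponentially small in $n$. On $\{V\le|C|/2\}$ we have $\E[2^{-\Ni}\mid\Ch]=\ex^{-\li/2}\le\ex^{-n/4}$. Markov's inequality thus yields
\[
\P(\mathcal B)\le\P(V>|C|/2)+2\,(2/\ex)^{n/4}.
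\]
By Lemma~\ref{LemTail} this is exponentially small, with constants depending only on $d$. Hence so is $\delta\le\E[N^4]^{1/2}\P(\mathcal B)^{1/2}\le4n^2\P(\mathcal B)^{1/2}$. The last assertion follows from $V\le|C|$.
\end{proof}

For $n\ge1$, Theorems~\ref{ThmOracle} and~\ref{ThmMain} give
\[
\E[(\est-|C|)^2]\lesssim|C|^{(d-1)/(d+1)}\lambda^{-(d+3)/(d+1)}.
\]
For $n<1$, the integrand in \eqref{Second} is at most $2N^2$, so the risk is at most $5\lambda^{-2}$. By Theorem~\ref{ThmLower}, $\est$ is therefore minimax rate-optimal over $\bC$.

The oracle inequality is asymptotically exact when $\alpha(\lambda,C)\to0$. \citet{BR} verify this for $d\le2$, for smooth bodies of positive curvature and for polytopes. Our tail bound covers all convex bodies at once.

\begin{lemma}
For all $C\in\bC$ with $n\ge2$, we have $\alpha(\lambda,C)\lesssim(n^{-1}\log n)^{2/(d+1)}$.
\end{lemma}

\begin{proof}
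We have $\E[V^2]\le\eps|C|\E[V]+|C|^2\P(V>\eps|C|)$ and, as in Remark~\ref{RemCompare}, $\E[V]=\E[\Nb]/\lambda\ge|C|/(2n)$. Lemma~\ref{LemTail} then gives
\[
\alpha(\lambda,C)\le n^{-1}+\eps+4n\exp\big(-\gamma\,\eps^{(d+1)/2}\,n\big).
\]
Choose $\eps$ such that $\gamma\,\eps^{(d+1)/2}\,n=2\log n$.
\end{proof}

This rate is not meant to be sharp. Lemma~4.6 in \citet{BR} gives better rates in the three special cases, and \citet{Paf} has sharp moment estimates for fixed sample size. Our argument does not address the conjecture in \citet{BR} that $\lambda\Var(V)$ and $\E[V]$ are always of the same order.

\section{Appendix}

\subsection{Proof of Lemma~\ref{LemVolume}}

We first use Macbeath regions and the sign-flipping argument of \citet{Wen}, following \citet{BL}. We then compare $C$ with a ball. \citet{Gro} does this for the random polytope itself, whereas we rearrange a convolution; for related work on convolutions of convex bodies, see \citet{Kie} and \citet{Sch}. The claim is scale invariant, so we may assume $|C|=|B|$, where $B$ is the unit ball.

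The Macbeath region $C\cap(2x-C)$ is symmetric about $x$ and has volume $u_C(x)=(\one_C*\one_C)(2x)$. For $x\in\operatorname{int}C$, let $Y_0,\dots,Y_d$ be independent and uniform on this region. The vectors $Y_i-x$ are linearly dependent, so at least one choice of signs $s_i\in\{-1,1\}$ gives $0\in\conv\{s_i(Y_i-x):0\le i\le d\}$. By symmetry, all choices succeed with the same probability, whence $\P(x\in\conv\{Y_0,\dots,Y_d\})\ge2^{-d-1}$. Now divide the $L\sim\Poiss(\lambda u_C(x))$ sample points in the region into groups of $d+1$. With $q=(1-2^{-d-1})^{1/(d+1)}$ and $t=(1-q)\lambda$, we obtain
\begin{equation}\label{Miss}
\P(x\notin\Ch)\le\E\big[(1-2^{-d-1})^{\lfloor L/(d+1)\rfloor}\big]\le2\,\E[q^L]=2\ex^{-tu_C(x)}.
\end{equation}

The Riesz rearrangement inequality, Thm.~3.7 in \citet{LL}, states for Borel sets $F,G,H\subseteq\R^d$ of finite volume that
\[
\int_F\one_G*\one_H\le\int_{F^*}\one_{G^*}*\one_{H^*},
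\]
where $F^*,G^*,H^*$ are the centred balls of the same volumes. Taking $G=H=C$ and $F=\{\one_C*\one_C>s\}$, and subtracting $s|F|$ from both sides, we find
\[
\int(u_C-s)_+\le\int(u_B-s)_+,\qquad s>0.
\]
By convexity, $u_C$ vanishes outside $C$ and $u_B$ vanishes outside $B$. Both functions have integral $2^{-d}|B|^2$. Integrating Taylor's formula
\[
\ex^{-tu}=1-tu+t^2\int_0^\infty\ex^{-ts}(u-s)_+\,ds
\]
over $C$ with $u=u_C$, and over $B$ with $u=u_B$, therefore gives $\int_C\ex^{-tu_C}\le\int_B\ex^{-tu_B}$.

Finally, let $\|x\|=1-h$ with $0<h<1$. The ball $B$ contains the points $x\pm hx/\|x\|$ and the $(d-1)$-dimensional disc of radius $\sqrt h$ centred at $x$ and orthogonal to $x$. Their convex hull is a double cone symmetric about $x$, so $u_B(x)\ge c\,h^{(d+1)/2}$ with $c=c(d)>0$. By \eqref{Miss} and polar coordinates,
\[
\E[V]=\int_C\P(x\notin\Ch)\,dx\le2\int_B\ex^{-tu_B}\lesssim\int_0^\infty\exp\big(-c\,t\,h^{(d+1)/2}\big)\,dh\lesssim\lambda^{-2/(d+1)}.
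\]
Since $n=\lambda|B|$, this is the assertion.\qed

\end{document}
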